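# A SHORT PROOF OF GEOFFRION'S TRADEOFF THEOREM IN STOCHASTIC LINEAR PROGRAMMING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Suppose that a linear program has multinormal objective coefficients, a finite maximum expected payoff $M$, and positive payoff variance at every feasible point. Geoffrion showed in 1966 that a continuous solution path of the mean-variance parametric quadratic program leads to a maximum of the $\alpha$-fractile ($0<\alpha<\frac12$), or of the probability of reaching a level $\kappa<M$. On the way it traces the complete tradeoff curve between that criterion and expected payoff. We give a short, self-contained proof under the same hypotheses. One pair of inequalities handles both criteria, with no appeal to bi-criterion programming, Kuhn-Tucker multipliers, or linear programming duality.

## 1. INTRODUCTION

We study the program

$$\text{Maximize } \tilde p^{\,t}x \ \text{ over } X=\{x: Ax\le b\}, \tag{1}$$

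in which $x$ is selected before the random vector $\tilde p$ is observed. Write $E(x)$ for the mean of the payoff $\tilde p^{\,t}x$, $F_\alpha(x)$ for its $\alpha$-fractile, and $P_\kappa(x)$ for the probability that it is at least $\kappa$. Each gives (1) a precise meaning:

$$\text{Maximize } E(x) \text{ over } X; \tag{2}$$

$$\text{Maximize } F_\alpha(x) \text{ over } X; \tag{3}$$

$$\text{Maximize } P_\kappa(x) \text{ over } X. \tag{4}$$

The main result of Geoffrion [6] is that one parametric quadratic program solves both (3) and (4), and that its intermediate solutions give exactly the $(E,F_\alpha)$- and $(E,P_\kappa)$-tradeoff curves [6, Sec. 2 and Ths. 3, 4].¹ He justifies the algorithm by a general theorem on bi-criterion programs [7] and an attainment theorem for quadratic programs. The first curve is then obtained from Kuhn-Tucker conditions and a monotonicity lemma. The second needs a separate argument, using an auxiliary linear program, its dual, and complementary slackness.

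Our purpose is to replace these steps by one elementary observation. At each intermediate solution, raising the mean requires a larger standard deviation, while raising the criterion requires a smaller one. Hence the two cannot be raised together. The whole proof uses one directional derivative, the Cauchy-Schwarz inequality, and elementary facts about continuous functions on an interval. It also gives the other two theorems of [6] in a few lines. The individual ingredients are known and are credited below; the contribution is the short route from them to the full result.

The assumptions are those of [6]. The vector $\tilde p$ is multinormal with mean $\mu$ and covariance matrix $\Sigma$, so that $E(x)=\mu^tx$. Program (2) has a finite optimal value $M$, and

$$\sigma(x)=\sqrt{x^t\Sigma x}>0\quad\text{for all }x\in X.$$

Unless otherwise stated, $0<\alpha<\frac12$ and $\kappa<M$. The set $X$ may be unbounded and $\Sigma$ may be singular.

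Before the proof we record the form of each criterion and the earlier work closest to ours.

### The Fractile Criterion

With $\Phi$ the standard normal distribution function,

$$F_\alpha(x)=E(x)-k\,\sigma(x),\qquad k=-\Phi^{-1}(\alpha)>0 .$$

Kataoka [9] related (3) to a family of quadratic programs. Baumol [3] observed that the portfolios efficient for $(E,F_\alpha)$ form a subset of those efficient for mean and variance, and Alexander and Baptista [1] studied this inclusion in the language of value at risk. Atamtürk and Gómez [2] solve (3) by a sequence of quadratic programs, using a perspective reformulation and Kuhn-Tucker conditions. Their bisection method tests what is, in our notation, the sign of $s-c$ in (8).

### The Aspiration Criterion

Here

$$P_\kappa(x)=\Phi(R(x)),\qquad R(x)=\frac{E(x)-\kappa}{\sigma(x)} .$$

The functions $P_\kappa$ and $R$ rank feasible points identically, so $R$ may replace $P_\kappa$ in any question of optimality, monotonicity, or efficiency.

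The criterion goes back to Roy [12], and Dragomirescu [5] also treats it by parametric quadratic programming. Xiu, Wang and Palomar [14] give a successive quadratic programming method covering both criteria. Its fixed-point condition is the equation $s=c$ below.

## 2. THE ALGORITHM

As in [6], we are given an optimal solution of

$$\text{Maximize } \gamma E(x)-(1-\gamma)\sigma(x)^2 \text{ over } X \tag{5}$$

that depends continuously on $\gamma\in[0,1]$. This is the output of a parametric quadratic programming method such as [11] or [13]. Put $\beta=(1-\gamma)/\gamma$ and call the solution $x_\beta$. Thus $x_\beta$ is feasible and continuous on the compact interval $[0,\infty]$, and for finite $\beta$ it solves

$$\text{Maximize } E(x)-\beta\sigma(x)^2 \text{ over } X. \tag{5A}$$

In particular $E(x_0)=M$.

Let $G$ stand for $F_\alpha$ in the case of (3) and for $R$ in the case of (4). Geoffrion's algorithm increases $\beta$ from $0$ and stops at $\beta^*$, the least maximizer of the continuous function $G(x_\beta)$ on $[0,\infty]$.

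### Solving (3) and (4)

Fix a finite $\beta\ge0$. For $x\in X$ and any function $f$, write $\Delta f=f(x)-f(x_\beta)$. Since $X$ is convex, the maximand of (5A) has a nonpositive derivative at $x_\beta$ in the direction $x-x_\beta$. That is,

$$\Delta E\le 2\beta\left(x_\beta^t\Sigma x-\sigma(x_\beta)^2\right).$$

By the Cauchy-Schwarz inequality, $x_\beta^t\Sigma x\le\sigma(x_\beta)\sigma(x)$. Hence²

$$\boxed{\ \Delta E\le s\,\Delta\sigma\ }\qquad\text{where } s=2\beta\sigma(x_\beta). \tag{6}$$

Next, either criterion satisfies

$$w\,\Delta G=\Delta E-c\,\Delta\sigma \tag{7}$$

with $w>0$ and with $c$ independent of $x$. For $G=F_\alpha$, take $w=1$ and $c=k$. For $G=R$, take $w=\sigma(x)$ and $c=R(x_\beta)$; both sides then equal $E(x)-\kappa-c\,\sigma(x)$.³ Substituting (6) into (7) gives

$$\boxed{\ w\,\Delta G\le (s-c)\,\Delta\sigma .\ } \tag{8}$$

The numbers $s$ and $c$ are continuous functions of $\beta$. At $\beta=0$ we have $s=0<c$, because $k>0$ and $M>\kappa$. As $\beta\to\infty$ we have $\sigma(x_\beta)\to\sigma(x_\infty)>0$, so $s\to\infty$ while $c$ has a finite limit. There is therefore a least $\bar\beta\in(0,\infty)$ at which $s=c$, and

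$$0<s<c\qquad\text{for } 0<\beta<\bar\beta . \tag{9}$$

**Theorem 1** ([6, Sec. 2]):

*Under the assumptions of Section 1, for a continuous solution path of (5):*

*(i) $\beta^*\le\bar\beta<\infty$, and $x_{\beta^*}$ maximizes $G$ over $X$.*

*(ii) $G(x_\beta)$ is nondecreasing on $[0,\beta^*]$ and nonincreasing on $[\beta^*,\infty]$.*

**Proof:** (i) At $\bar\beta$, (8) says that $\Delta G\le0$ for every feasible $x$. So $x_{\bar\beta}$ maximizes $G$ over $X$. By the definition of $\beta^*$, so does $x_{\beta^*}$, and $\beta^*\le\bar\beta$.

(ii) Adding the inequalities that compare $x_\beta$ with $x_{\beta'}$ in (5A), at $\beta$ and at $\beta'$, gives

$$(\beta'-\beta)\left(\sigma(x_{\beta'})^2-\sigma(x_\beta)^2\right)\le0 .$$

So $\sigma$ is nonincreasing along the path, including at $\infty$ by continuity.

Let $\beta_1<\beta<\beta_2$. By (8), every feasible point with $\Delta G>0$ has $(s-c)\Delta\sigma>0$, so all such points give $\Delta\sigma$ the same strict sign. But $\Delta\sigma\ge0$ at $x_{\beta_1}$ and $\Delta\sigma\le0$ at $x_{\beta_2}$. Hence

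$$G(x_\beta)\ge\min\{G(x_{\beta_1}),G(x_{\beta_2})\}.$$

Taking $\beta_2=\beta^*$ gives the first assertion, and taking $\beta_1=\beta^*$ gives the second. ∎

## 3. INTERPRETING THE INTERMEDIATE SOLUTIONS

We now turn to the points passed before the algorithm stops. Theorem 2 shows that each of them solves a fractile program and an aspiration program. Theorem 3, the main result, identifies them with the tradeoff curves. Its proof needs neither Theorem 1(ii) nor Theorem 2.

Say that $x$ *dominates* $y$ if $E(x)\ge E(y)$ and $G(x)\ge G(y)$, with at least one inequality strict. A feasible point is *efficient* if no feasible point dominates it. The *$(E,G)$-tradeoff curve* is the set of pairs $(E(x),G(x))$ with $x$ efficient.

**Theorem 2** ([6, Ths. 1, 2]):

*Keep the assumptions of Section 1, but allow any $\alpha\in(0,1)$ and any real $\kappa$.*

*(i) A point is optimal in (3) with value $\kappa$ if and only if it is optimal in (4) with value $1-\alpha$.*

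*(ii) For $0\le\beta<\infty$, $x_\beta$ is optimal in (3) with $\alpha=\Phi(-s)$, and in (4) with $\kappa=E(x_\beta)-s\,\sigma(x_\beta)$, where $s=2\beta\sigma(x_\beta)$.*

**Proof:** With $k=-\Phi^{-1}(\alpha)$, the quantities

$$F_\alpha-\kappa=\sigma\cdot(R-k)\qquad\text{and}\qquad P_\kappa-(1-\alpha)=\Phi(R)-\Phi(k)$$

have the same sign at every feasible point. So one attains a maximum value of zero at a given point exactly when the other does, which is (i). Inequality (6) says that $x_\beta$ maximizes $E-s\sigma$. This is the first half of (ii), and (i) gives the second. ∎

**Theorem 3** ([6, Ths. 3, 4]):

*Under the assumptions of Section 1, for a continuous solution path of (5), the $(E,G)$-tradeoff curve is exactly*

$$\{(E(x_\beta),G(x_\beta)) : 0\le\beta\le\beta^*\}.$$

*This holds for $G=F_\alpha$ and for $G=R$, and hence also with $P_\kappa$ in place of $R$.*

**Proof:** Let $0<\beta<\bar\beta$, so that $0<s<c$ by (9). Suppose that a feasible $x$ has $\Delta E\ge0$ and $\Delta G\ge0$. Then (6) gives $\Delta\sigma\ge0$, and (8) gives $\Delta\sigma\le0$. So $\Delta\sigma=0$, and the same two inequalities force $\Delta E=\Delta G=0$. Thus $x_\beta$ is efficient.

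The endpoint $x_0$ maximizes $E$ over $X$, and the endpoint $x_{\bar\beta}$ maximizes $G$. A feasible point dominating either endpoint would therefore be maximal in one objective and strictly better than that endpoint in the other. By continuity it would also dominate the nearby $x_\beta$ with $0<\beta<\bar\beta$, which is impossible. So $x_\beta$ is efficient throughout $[0,\bar\beta]$, and this interval contains $[0,\beta^*]$.

Conversely, let $x$ be efficient. Then $E(x)\ge E(x_{\beta^*})$, since otherwise $x_{\beta^*}$ would dominate $x$ by Theorem 1(i). Also $E(x)\le M=E(x_0)$. By the intermediate value theorem, $E(x)=E(x_\beta)$ for some $\beta\in[0,\beta^*]$. Neither of the efficient points $x$ and $x_\beta$ dominates the other, so $G(x)=G(x_\beta)$ as well. ∎

We close with three remarks on the ends of the path.

First, $\beta^*$ can be smaller than $\bar\beta$. Take $X=[1,2]$, $\mu=\Sigma=1$ and $k=2$, so that $F_\alpha(x)=-x$ on $X$. Then $x_\beta$ is the point of $X$ nearest to $1/(2\beta)$, which gives $\beta^*=\frac12$ and $\bar\beta=1$. Thus the Lemma of [6] should not be read as saying that $s$ must reach $k$ when the algorithm stops.

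Second, nothing is lost by stopping at $\beta^*$. On $[\beta^*,\bar\beta]$, $G$ is constant by Theorem 1, hence $E$ is constant by efficiency, and hence $\sigma$ is constant by (7). As $\beta$ runs over $[0,\bar\beta]$, the two levels in Theorem 2(ii) move continuously from $(\frac12,M)$ to $(\alpha,\max F_\alpha)$ when solving (3), and to $(1-\max P_\kappa,\kappa)$ when solving (4). So, as noted in [6], the computed points solve the fractile and aspiration programs at every level in between.

Third, for $\beta>\beta^*$ we have $\sigma(x_\beta)\le\sigma(x_{\beta^*})$, and so $E(x_\beta)\le E(x_{\beta^*})$ by (6). Such a point either repeats the last pair on the tradeoff curve or is dominated by $x_{\beta^*}$. This is why the computation should start from $\beta=0$ when the curve is wanted.

---

¹ Theorem numbers and descriptions of proofs refer to the working paper [6]. The journal version is [8]; its proofs are not compared here.

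² Inequality (6) is inequality (10) of [6], where it is derived from the Kuhn-Tucker conditions and credited in substance to Kataoka [9, Th. 3]. The standard exchange argument in Theorem 1(ii), and the idea of completing the curve by continuity in Theorem 3, also appear in [6].

³ This is the usual linearization of a ratio in fractional programming; see Dinkelbach [4] and, for several objectives, Kaul and Lyall [10]. It holds whatever the sign of $E(x)-\kappa$, so the auxiliary constraint $E(x)\ge\kappa$ of [6] is not needed.

## REFERENCES

1. Alexander, G.J. and A.M. Baptista, "Economic Implications of Using a Mean-VaR Model for Portfolio Selection: A Comparison with Mean-Variance Analysis," *Journal of Economic Dynamics and Control*, 26 (2002), 1159-1193.

2. Atamtürk, A. and A. Gómez, "Simplex QP-Based Methods for Minimizing a Conic Quadratic Objective over Polyhedra," arXiv:1706.05795.

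3. Baumol, W.J., "An Expected Gain-Confidence Limit Criterion for Portfolio Selection," *Management Science*, 10 (1963), 174-182.

4. Dinkelbach, W., "On Nonlinear Fractional Programming," *Management Science*, 13 (1967), 492-498.

5. Dragomirescu, M., "An Algorithm for the Minimum-Risk Problem of Stochastic Programming," *Operations Research*, 20 (1972), 154-164.

6. Geoffrion, A.M., "On Stochastic Linear Programming," Working Paper No. 103, Western Management Science Institute, University of California, Los Angeles, June, 1966.

7. Geoffrion, A.M., "Solving Bicriterion Mathematical Programs," *Operations Research*, 15 (1967), 39-54.

8. Geoffrion, A.M., "Stochastic Programming with Aspiration or Fractile Criteria," *Management Science*, 13 (1967), 672-679.

9. Kataoka, S., "A Stochastic Programming Model," *Econometrica*, 31 (1963), 181-196.

10. Kaul, R.N. and V. Lyall, "A Note on Nonlinear Fractional Vector Maximization," *Opsearch*, 26 (1989), 108-121.

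11. Markowitz, H., "The Optimization of a Quadratic Function Subject to Linear Constraints," *Naval Research Logistics Quarterly*, 3 (1956), 111-133.

12. Roy, A.D., "Safety First and the Holding of Assets," *Econometrica*, 20 (1952), 431-449.

13. Wolfe, P., "The Simplex Method for Quadratic Programming," *Econometrica*, 27 (1959), 382-398.

14. Xiu, S., X. Wang and D.P. Palomar, "A Fast Successive QP Algorithm for General Mean-Variance Portfolio Optimization," arXiv:2212.06983.
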